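# Lift-and-project thresholds for the algebraic connectivity formulation of the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how much lifting is needed to obtain a bounded integrality gap from the following pure 0-1 semidefinite formulation of the traveling salesman problem (TSP):

$$
\begin{array}{ll}
\text{minimize} & c^Tx,\\
\text{subject to} & x(\delta(v))=2,\quad v\in V,\\
& F(x):=L(x)-h\Pi\succeq 0,\\
& x\in\{0,1\}^E.
\end{array}\tag{1}
$$

Here $(V,E)$ is the complete graph on $n$ vertices, $\delta(S)$ is the set of edges leaving $S$, and $L(x)$ is the Laplacian with edge weights $x$. Further, $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $h=2-2\cos(2\pi/n)$. The linear matrix inequality (LMI) asks that $x$ have at least the algebraic connectivity of a tour. The formulation is due to Cvetković, Čangalović and Kovačević-Vujčić [6], and its feasible points are exactly the tours.

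Iyengar and Çezik [11] extended the liftings of Balas, Ceria and Cornuéjols [1], Lovász and Schrijver [16] and Sherali and Adams [18] to sets described by LMIs, and tested the first of these on (1). Their cuts solved all their max-cut instances, but progress on the TSP slowed quickly. They later showed that every subtour elimination inequality $x(\delta(S))\ge 2$ is a rank-one Gomory cut for the LMI [3]. One round of Gomory cuts therefore brings the metric integrality gap down to at most $3/2$. We ask how many rounds the liftings need to make this gap bounded.

The answer depends sharply on the lifting. All the results below are for metric costs and sufficiently large $n$.

(a) **Lovász–Schrijver (linear or semidefinite) and Sherali–Adams.** For $3\le |S|\le n/2$, the subtour elimination inequality of $S$ has rank exactly $|S|$. For fixed $\sigma<1/2$ and $0\le r\le\sigma n$, the gap after $r$ rounds is $\Theta(n^2/(r+1))$. Reaching any fixed gap $\gamma\ge 3/2$ takes $n/2-O(1)$ rounds.

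(b) **Balas–Ceria–Cornuéjols.** Reaching any fixed gap $\gamma\ge3/2$ takes $\Theta(n^2)$ rounds, even though each round adds all cuts from all variables. For $1\le r\le c_0n^2/\log n$, with $c_0>0$ an absolute constant, the gap is $n^2/\sqrt r$ up to a factor $O(\sqrt{\log n})$.

(c) **Lasserre.** When the LMI is imposed as a matrix localizing constraint, reaching any fixed gap $\gamma\ge3$ takes $\Theta(\sqrt{n\log n})$ levels.

The closest earlier work is that of Gutekunst and Williamson [8, 9]. They showed that the unlifted relaxation of (1), and the stronger relaxation of [7], have gap $\Omega(n)$. We use their device of cut semimetrics. Their discussion of hierarchies [8, Remark 3.9] concerns linear starting relaxations. So do the lower bounds of Cook and Dash [5] and Cheung [4], which start with all subtour elimination inequalities present. We know of no earlier gap lower bound for a lifting of (1). Even for $r=0$, part (a) replaces the linear bound for (1) by the exact order $n^2$.

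Section 2 defines the liftings and proves a spectral inequality for two cycles. Sections 3, 4 and 5 establish (a), (b) and (c). Section 6 comments on the consequences for cutting plane algorithms.

## 2 Liftings and the spectral constraint

Let $K$ be the set obtained from (1) by relaxing the 0-1 constraint to $0\le x\le 1$, and let $K^\circ$ be the set of tours. We identify subgraphs with their incidence vectors. Throughout, $n$ exceeds a sufficiently large absolute constant, and logarithms are natural. We call $g^TL(x)g=\sum_{vw}x_{vw}(g_v-g_w)^2$ the *energy* of $g$ in $x$.

We have $16/n^2\le h\le 4\pi^2/n^2$. Testing the LMI with the incidence vector of a set $S$ of size $s\le n/2$ gives

$$x(\delta(S))\ge hs(n-s)/n\ge 8s/n^2,\qquad x\in K.\tag{2}$$

For $K^\circ\subseteq R\subseteq K$, let $\operatorname{gap}(R)$ be the supremum of $\min_{K^\circ}c^Tx/\inf_Rc^Tx$ over nonzero $c\ge0$ satisfying the triangle inequality. Let $\lambda(R)$ be the infimum of $x(\delta(S))$ over $x\in R$ and $\emptyset\ne S\ne V$.

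**Lemma 1** $\;2/\lambda(R)\le\operatorname{gap}(R)\le 3/\lambda(R)$.

**Proof:** If $c$ is the incidence vector of $\delta(S)$, the optimal tour costs 2. This gives the lower bound. By Wolsey's analysis of the Christofides algorithm [20], the optimal tour costs at most $\frac32c^Ty$ whenever $y\ge0$ has all cuts of weight at least 2. Apply this to $y=2x/\lambda(R)$. ∎

### 2.1 The liftings

For a compact convex set $R\subseteq[0,1]^E$, put $\hat R=\{(\tau,\tau x):\tau\ge0,\ x\in R\}$.

- The Balas–Ceria–Cornuéjols closure is $P(R)=\bigcap_{e\in E}P_e(R)$, where $P_e(R)=\operatorname{conv}(R\cap\{x:x_e\in\{0,1\}\})$.
- The set $N(R)$ consists of all $x$ for which some symmetric matrix $Y$, with columns $Y_0$ and $Y_e$ $(e\in E)$, satisfies $Y_0=\operatorname{diag}Y=(1,x)$ and $Y_e,\,Y_0-Y_e\in\hat R$. The set $N_+(R)$ also requires $Y\succeq0$.
- The set $SA^r(K)$ consists of the vectors $(\ell(x_e))_{e\in E}$, where $\ell$ is a linear functional on polynomials of degree at most $r+1$ modulo $x_e^2=x_e$. We require $\ell(1)=1$ and $(\ell(J),\ell(Jx))\in\hat K$ for every product $J$ of at most $r$ factors $x_e$ or $1-x_e$.
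- The set $\mathrm{Las}^t(K)$ consists of the vectors $(\ell(x_e))_{e\in E}$, where $\ell$ is a linear functional on polynomials of degree at most $2t+2$ that has $\ell(1)=1$ and vanishes on multiples of $x_e^2-x_e$ and $x(\delta(v))-2$. We require $\ell(p^2)\ge0$ for $\deg p\le t+1$, and $\ell(q^TFq)\ge0$ for every vector $q$ of polynomials of degree at most $t$ (see [10]).

Superscripts on $P$, $N$ and $N_+$ denote iteration. Every resulting relaxation lies between $\operatorname{conv}(K^\circ)$ and $K$. The standard inclusions $N_+^r(K)\subseteq N^r(K)\subseteq P^r(K)$ and $SA^r(K)\subseteq N^r(K)$ hold as for polytopes [15]. The last follows by induction, using the functionals $\ell(x_e\,\cdot)$ and $\ell((1-x_e)\,\cdot)$. We also need a standard criterion for membership.

**Lemma 2** Let $X$ be a random 0-1 vector. Suppose that its conditional mean lies in $K$ for every assignment, of positive probability, to at most $r$ coordinates. Then $\mathbb E X\in N_+^r(K)\cap SA^r(K)$.

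**Proof:** For $SA^r$, let $\ell$ be the expectation. For $N_+^r$, take $Y=\mathbb E(1,X)(1,X)^T$ and apply induction on $r$ to $X$ conditioned on one coordinate. ∎

### 2.2 Joining two cycles

Let $C$ be a 2-factor with two cycles, on vertex sets $S$ and $T$, where $s=|S|\le n/2$. For $g\in\mathbb R^V$, let $\alpha(g)$ be the mean of $g$ on $S$ minus its mean on $T$. Write $\Pi g=g_0+\alpha(g)\Pi\mathbf 1_S$, where $g_0$ sums to zero on each cycle. Both cycles have algebraic connectivity at least $h$. Therefore

$$g^TF(C)g\ge -hs\,\alpha(g)^2.\tag{3}$$

We show that tours of total weight $O(s/n^2)$ repair this defect, provided that their crossing edges are spread out on one of the two cycles.

**Lemma 3** Let $H$ be a tour, and suppose that $f_v=f_w$ for at least $n/10$ edges $vw$ of $H$. Then $h\|\Pi f\|^2\le(1-\frac1{6000})f^TL(H)f$.

**Proof:** Write $\Pi f=p+q$, where $p$ is the projection onto the eigenspace of $L(H)$ for $h$. All other nonzero eigenvalues are at least $2h$. Let $e_p$ and $e_q$ be the energies of $p$ and $q$. Their sum is the energy of $f$.

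The successive differences of $p$ along $H$ have the form $a\sin(2\pi i/n+\varphi)$, so $e_p=a^2n/2$. Since $\sin(\pi/50)>1/16$, at most $n/25+2$ of these sines are smaller than $1/16$ in absolute value. On an edge where $f$ is constant, the differences of $p$ and $q$ are opposite. Hence $e_q\ge(n/20)(a/16)^2=e_p/2560$, and

$$h\|\Pi f\|^2\le e_p+e_q/2\le(1-\tfrac1{5122})(e_p+e_q).\qquad ∎$$

Fix the constants $\varepsilon=1/24000$, $\eta=(\varepsilon/(8\pi))^2$ and $\kappa=16\pi^2(1+8\pi/\varepsilon)^2$.

**Lemma 4** Let $a$ be a vertex of either cycle of $C$. Let $B_1,\dots,B_M$ be disjoint sets of vertices of the other cycle, each of size at least $n/(5M)$. For each $i$, let $H_i$ be a tour containing an edge $a_ib_i$. Suppose that, along $C$, the vertex $a_i$ is within distance $\eta n$ of $a$, and $b_i$ is within distance $\eta n$ of every vertex of $B_i$. Then

$$F(C)+\frac{\kappa s}{n^2M}\sum_{i=1}^MF(H_i)\succeq0.$$

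**Proof:** All these matrices annihilate $\mathbf 1$, and $F(H_i)\succeq0$. It is therefore enough to test vectors $g\perp\mathbf 1$ with $\|g\|^2=n$ and $g^TL(C)g<hn\le4\pi^2/n$. By the Cauchy–Schwarz inequality, vertices at distance $d$ along $C$ satisfy

$$|g_v-g_w|\le2\pi\sqrt{d/n}.\tag{4}$$

Let $W$ be the set of vertices $b$ of the other cycle with $|g_b-g_a|\le\varepsilon$. We claim that $|W|<n/10$. Suppose not, and put

$$f_v=\operatorname{sign}(g_v-g_a)\max\{|g_v-g_a|-2\varepsilon,\,0\}.$$

The energy of $f$ in $C$ is at most that of $g$, and $\|\Pi f\|\ge(1-2\varepsilon)\sqrt n$. By (4), $f$ vanishes on $W\cup\{a\}$ and on the neighbors of these vertices in $C$. Delete an edge at $a$ and an edge at a vertex of $W$, and join the two resulting paths into a tour $H$. The energy of $f$ is unchanged, and $f$ is constant on at least $n/10$ edges of $H$. Lemma 3 gives $(1-2\varepsilon)^2hn<(1-4\varepsilon)hn$, a contradiction.

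It follows that at least half of the sets $B_i$ are not contained in $W$. For such an $i$, (4) shows that $J_i=|g_{a_i}-g_{b_i}|$ satisfies

$$J_i\ge\varepsilon-4\pi\sqrt\eta=\varepsilon/2,\qquad|\alpha(g)|\le J_i+4\pi\le(1+8\pi/\varepsilon)J_i.$$

Moreover, $g^TF(H_i)g\ge J_i^2-hn\ge J_i^2/2$. The average of $g^TF(H_i)g$ over all $i$ is thus at least $4\pi^2\alpha(g)^2/\kappa$. Now apply (3). ∎

## 3 The Lovász–Schrijver and Sherali–Adams liftings

In this section $R_r$ is any one of $N^r(K)$, $N_+^r(K)$ and $SA^r(K)$.

**Theorem 1** Let $S\subseteq V$ have size $s$, where $3\le s\le n/2$.

(a) If $r\ge s$, then $x(\delta(S))\ge2$ for all $x\in R_r$.

(b) If $r<s$, then some $x\in R_r$ satisfies both $x(\delta(S))<2$ and
$$x(\delta(S))\le\frac{10\kappa s^2}{n^2(s-r)}.$$

**Proof:** (a) It suffices to treat $N^r(K)$. Suppose that $x\in N^j(K)$, with $j\ge1$, equals 1 on a path $Q$, and let $v$ be an end of $Q$. The path may be a single vertex. Every column of the matrix $Y$ for $x$ satisfies the homogenized degree equations, so by symmetry $\sum_{e\in\delta(v)}Y_e=2Y_0$. Also $Y_e=Y_0$ for $e\in Q$, since $Y_0-Y_e\in\hat K$ has first coordinate zero. Hence $x$ is a convex combination of points of $N^{j-1}(K)$, each equal to 1 on $Q$ and on one further edge at $v$.

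Start with a single vertex of $S$. Apply this decomposition repeatedly, at an end lying in $S$, as long as the path has such an end and has fewer than $s$ edges. The degree equations prevent the new edge from meeting an inner vertex, and (2) prevents it from closing a cycle. So we always have a path whose inner vertices lie in $S$.

Consider a point at which the process stops. If both ends lie outside $S$, the path has two edges in $\delta(S)$. Otherwise the path has $s$ edges, covers $S$, and has one edge in $\delta(S)$. All vertices of $S$ except one end are then saturated, so the remaining unit of degree at that end lies in $\delta(S)$. In both cases the cut has weight at least 2.

(b) Fix a 2-factor $C$ with oriented cycles on $S$ and $T=V\setminus S$, and write $v^+$ for the successor of $v$. For $a\in S$ and $b\in T$, let $H_{ab}$ be the tour obtained by replacing $aa^+$ and $bb^+$ with $ab^+$ and $ba^+$. Give $C$ weight 1, give each $H_{ab}$ weight

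$$\rho=\frac{5\kappa s}{n^3(s-r)},$$

and normalize to obtain a distribution. Its mean $x$ has $x(\delta(S))<2$ and $x(\delta(S))\le2\rho sn$, as required.

We verify the hypothesis of Lemma 2. If an assignment excludes $C$, only tours remain. Otherwise it sets some edges of $C$ to 1 and $r_0$ other edges to 0. Let $S_0\subseteq S$ and $T_0\subseteq T$ consist of the vertices $v$ for which $vv^+$ is unassigned. Both sets have at least $s-r+r_0$ elements, and $|S_0|+|T_0|\ge n-r>n/2$. Suppose that $|T_0|>n/4$; the case $|S_0|>n/4$ is symmetric.

Each edge set to 0 excludes at most two pairs $(a,b)$. Thus at most $r_0$ vertices of $S_0$ lie in two or more such pairs. So there are $s-r$ vertices $a$ for which at least $n/4-1\ge n/5$ tours $H_{ab}$ agree with the assignment. For each of these vertices, Lemma 4 with the singletons $\{b^+\}$ gives

$$F(C)+\frac{5\kappa s}{n^3}\sum_{b:\ H_{ab}\text{ agrees}}F(H_{ab})\succeq0.$$

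Average these $s-r$ inequalities, and add $\rho F(H_{ab})\succeq0$ for the other agreeing tours. Since $F$ is affine, the conditional mean satisfies the LMI. It is an average of 2-factors, so it lies in $K$. ∎

**Corollary 1** If $r\ge\lfloor n/2\rfloor$, then $\operatorname{gap}(R_r)\le3/2$. If $0\le r<\lfloor n/2\rfloor$, then

$$\frac{n(\lfloor n/2\rfloor-r)}{15\kappa(r+1)}\le\operatorname{gap}(R_r)\le\frac{3n^2}{8(r+1)}.$$

In particular, a gap of at most $\gamma$ requires $r\ge\lfloor n/2\rfloor-8\kappa\gamma$.

**Proof:** The subtour elimination inequalities for $s\le2$ hold on $K$. For the upper bounds, use Theorem 1(a) when $s\le r$ and (2) when $s>r$. For the lower bound, use Theorem 1(b) with $s=\min\{2r+3,\lfloor n/2\rfloor\}$. Then apply Lemma 1. ∎

## 4 The Balas–Ceria–Cornuéjols lifting

The proof of Theorem 1(a) uses the symmetry of $Y$ to extend a path in one round. The operator $P$ has no such constraint, and we show that it can be made to examine the possible neighbors one by one.

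**Theorem 2** Let $m$ be a multiple of 10 with $40\log n\le m\le\eta n/3$, and let $r\le m^2/200$. Then

$$\lambda(P^r(K))\le\frac{16\kappa m}{n^2}\,n^{320r/m^2}.$$

We first describe a family of points and a procedure that splits them.

### 4.1 A family of points

Let $S=\{u_i,v_i,a_i:i\in\mathbb Z_m\}$. Its complement consists of primed copies of these vertices and $n-6m$ further vertices. The *permanent* edges are the edges $v_iu_{i+1}$ and the edges of paths from $v_i'$ to $u_{i+1}'$. These paths share the further vertices as evenly as possible.

Let $y$ be a doubly stochastic $m\times m$ matrix, and let $0\le w\le y$. Define $x(y,w)$ to be 1 on the permanent edges,

$$y_{ij}\ \text{ on } v_ia_j,\ v_i'a_j',\qquad y_{ij}-w_{ij}\ \text{ on } u_ia_j,\ u_i'a_j',\qquad w_{ij}\ \text{ on } u_ia_j',\ u_i'a_j,$$

and 0 elsewhere. This point is affine in $(y,w)$, and its weight on $\delta(S)$ is $2\sum w_{ij}$.

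If $y$ is the matrix of a permutation $\phi$ and $w=0$, the point is a 2-factor $C_\phi$ with two cycles. Setting $w_{i\phi(i)}=1$ *switches* row $i$ and gives a tour $H_{\phi,i}$. More generally, switching any odd number of rows gives a tour.

A *state* consists of:

- a partial matching of rows to columns, whose unmatched rows and columns are called *free*;
- a set $G$ of entries in the free rows and columns;
- a matrix $w$ that is positive on $G$ and zero elsewhere.

Let $\phi$ be a uniformly random completion of the matching by entries of $G$, and let $y$ be the mean of its permutation matrix. The point of the state is $x(y,w)$. The state is *terminal* if $\min_Gw\ge4/m^2$. A row or column is *full* if $m/10$ of its entries have been deleted in the procedure below.

### 4.2 A splitting procedure

Put $\zeta=8\kappa/(mn^2)$ and $\theta=n^{20/m}$. Then $\theta\le2$ and $\theta-1\le40(\log n)/m$.

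**Step 0.** Start with the empty matching, with all entries in $G$, and with $w_{ij}=\zeta n^{320r/m^2}$.

A nonterminal state is split at an entry $(i,j)\in G$ by one of the next two steps.

**Step 1.** If neither row $i$ nor column $j$ is full, put $p=y_{ij}-w_{ij}$ and form two children.

- The *accepting* child has weight $p$. It matches $i$ to $j$ and multiplies every surviving entry of $w$ by $\theta$.
- The *deleting* child has weight $1-y_{ij}$. It deletes $(i,j)$ from $G$. It multiplies the other entries of $w$ in row $i$ and column $j$ by $1/(1-y_{ij})$, and all remaining entries by $(1-\theta p)/(1-y_{ij})$.

Give the remaining weight $w_{ij}$ to the point $\mathbb E[H_{\phi,i}\mid\phi(i)=j]$.

**Step 2.** Otherwise suppose that row $i$ is full; a full column is treated symmetrically. Put $p_l=y_{il}-w_{il}$ and $p=\sum_lp_l$. For each $(i,l)\in G$, form a child of weight $p_l$ that matches $i$ to $l$ and multiplies each surviving entry $w_{i'j'}$ by $1/(p-p_{j'})$. Give weight $w_{il}$ to the point $\mathbb E[H_{\phi,i}\mid\phi(i)=l]$.

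In both steps the weighted matrices $y$ sum to the old $y$, by the law of total probability. The multipliers are chosen so that the same holds, entry by entry, for $w$. Thus the old point is the weighted sum of the points of its children and of points of $\operatorname{conv}(K^\circ)$. Every child has $y_{ij}\in\{0,1\}$ and $w_{ij}=0$.

The initial point has weight $2m^2\zeta n^{320r/m^2}$ on $\delta(S)$, which is the bound in Theorem 2. If the initial state is terminal, this bound exceeds 2 and there is nothing to prove. We assume from now on that it is not terminal.

**Lemma 5** Every state reached by at most $r$ splits has the following properties.

(a) At least $4m/5$ rows are free, and each row and column has had at most $m/10$ deletions.

(b) Completions exist, and $1/(3m)\le y_{ij}\le2/m$ on $G$.

(c) On $G$ we have $\zeta\le w_{ij}\le192/m^2\le y_{ij}/2$.

**Proof:** We use induction along the sequence of splits, so the properties hold for all earlier states.

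The multipliers in Step 2 are at least 1. Those of a deleting child are at least

$$1-\frac{(\theta-1)y_{ij}}{1-y_{ij}}\ge1-\frac{160\log n}{m^2}\ge n^{-320/m^2}.$$

Hence $\min_Gw\ge\zeta\theta^k$ after $k$ acceptances. Since $\zeta\theta^{m/10}=8\kappa/m>4/m^2$, there are at most $m/10$ acceptances. Each use of Step 2 removes a full row or column, so Step 2 is used at most $2r/(m/10)\le m/10$ times. No entry of a full row or column is deleted. This proves (a) and the lower bound in (c).

Completions exist by (a) and Hall's theorem. For the bounds in (b) we use the usual switching count. If $\phi(i)=j$, then at least $4m/5-1-m/5\ge m/2$ free rows can exchange their columns with row $i$ within $G$. Each resulting completion arises only once. Thus $y_{ij}m/2\le1$.

If instead $\phi(i_1)=j$ with $i_1\ne i$, then at least $m/2$ free rows $i_2\notin\{i,i_1\}$ have both $(i_1,\phi(i_2))$ and $(i_2,\phi(i))$ in $G$. Reassign $i\mapsto j$, $i_1\mapsto\phi(i_2)$ and $i_2\mapsto\phi(i)$. Each result arises at most $m^2$ times, so $(1-y_{ij})m/2\le y_{ij}m^2$. This proves (b).

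In each child, the multipliers are a common factor times an extra factor between 1 and $(1-4/m)^{-1}\le\exp(8/m)$. Here we use $\theta p\le4/m$ in Step 1, and $p\ge1/2$ and $p_l\le2/m$ in Step 2. An entry receives an extra factor only from a deletion in its own row or column, or from Step 2. This happens at most $3m/10$ times. Hence $\max_Gw\le12\min_Gw$ throughout. The parent is nonterminal and every multiplier is at most 4, so $\max_Gw\le192/m^2$. ∎

**Lemma 6** The point of every such state lies in $K$. If the state is terminal, the point lies in $\operatorname{conv}(K^\circ)$.

**Proof:** Put $z_i=w_{i\phi(i)}/y_{i\phi(i)}\in[0,1/2]$. The point is the average over $\phi$ of

$$x_\phi=C_\phi+\sum_iz_i(H_{\phi,i}-C_\phi).$$

A point of the unit cube is a convex combination of 0-1 vectors of odd weight exactly when its $\ell_1$-distance from every 0-1 vector of even weight is at least 1 [12]. Thus $\sum z_i\ge1$ implies $x_\phi\in\operatorname{conv}(K^\circ)$. This covers terminal states, where $z_i\ge2/m$ on at least $4m/5$ rows.

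If $\sum z_i<1$, then

$$F(x_\phi)\succeq\Big(1-\sum_i z_i\Big)\Big(F(C_\phi)+\sum_iz_iF(H_{\phi,i})\Big).$$

Apply Lemma 4 to the $M\ge4m/5$ free rows, with any $a\in S$ and the crossing edges $a_{\phi(i)}u_i'$. Let $B_i$ be the stretch of $C_\phi$ from $u_i'$ up to, but excluding, $u_{i+1}'$. The hypotheses hold because $s=3m\le\eta n$ and $n/(4m)\le|B_i|\le\eta n$. On free rows, $z_i\ge\zeta m/2=4\kappa/n^2\ge\kappa s/(n^2M)$. Hence $F(x_\phi)\succeq0$. ∎

**Proof of Theorem 2:** We show, by downward induction on $d$, that the point of a state reached by $d$ splits lies in $P^{r-d}(K)$. Lemma 6 covers terminal states and the case $d=r$.

Otherwise fix an edge $e$. If $x_e$ is fractional, then $e$ is one of the six edges belonging to an entry $(i,j)\in G$, and we split at that entry. If $x_e$ is integral, we split at any entry. In either case the point becomes a convex combination of tours and of points of $P^{r-d-1}(K)$ with $x_e\in\{0,1\}$. So it lies in $P_e(P^{r-d-1}(K))$ for every $e$. The case $d=0$ is the theorem. ∎

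**Corollary 2** There is an absolute constant $c_0>0$ for which the following hold.

(a) If $1\le r\le c_0n^2/\log n$, then $c_0n^2/\sqrt{r\log n}\le\operatorname{gap}(P^r(K))\le n^2/\sqrt r$.

(b) If $r\le c_0n^2$, then $\operatorname{gap}(P^r(K))\ge c_0\sqrt n$.

(c) If $r\ge n^2/8$, then $\operatorname{gap}(P^r(K))\le3/2$.

**Proof:** Let $|S|=s\le n/2$. If $\binom s2\le r$, every point of $P^r(K)$ is a convex combination of points of $K$ that are integral on the edges inside $S$. For such points $x(\delta(S))$ is an even integer by the degree equations, and is positive by (2). If $\binom s2>r$, then (2) gives $x(\delta(S))\ge8\sqrt{2r}/n^2$. Lemma 1 yields both upper bounds.

For the lower bound in (a), use Corollary 1 if $r<\log n$. Otherwise apply Theorem 2 with the least multiple of 10 that is at least $40\sqrt{r\log n}$. For (b), take the largest admissible $m$, and choose $c_0$ so that $r\le m^2/640$. ∎

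## 5 The Lasserre lifting

**Theorem 3** There are absolute constants $c_1,c_2>0$ for which the following hold.

(a) If $t\le c_1\sqrt{n\log n}$, then $\operatorname{gap}(\mathrm{Las}^t(K))\ge n^{1/5}$.

(b) If $t\ge c_2\sqrt{n\log n}$, then $\operatorname{gap}(\mathrm{Las}^t(K))\le3$.

### 5.1 The lower bound

Inequality (2) is a minimum knapsack constraint, whose Lasserre rank is studied in [13, 14]. A lower bound for that scalar constraint does not suffice here, because the test vector $q$ may vary with the 2-factor and follow its cycles. We obstruct this by adding randomness that polynomials of low degree cannot follow.

We begin with a variant of Špalek's dual polynomial for the OR function [19], supported on zero and on odd weights. Write $|z|$ for the weight of a 0-1 vector.

**Lemma 7** There is an absolute constant $A\ge2$ such that for every $M\ge5$ some $\psi:\{0,1\}^M\to\mathbb R$ has the following properties:

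(a) $\psi(0)=1$, and $\psi$ vanishes on all other vectors of even weight;

(b) $\sum_z\psi(z)p(z)=0$ whenever $\deg p\le\sqrt M/2$;

(c) $\sum_z|\psi(z)|(1+|z|)\le A$.

**Proof:** Let $\mathcal J$ consist of 3, 5 and the odd squares not exceeding $M$. Then $|\mathcal J|-1\ge\sqrt M/2$. Let $\beta_j=\prod_{l\in\mathcal J\setminus\{j\}}l/(l-j)$ be the Lagrange coefficients for evaluation at 0. Put $\psi(z)=-\beta_j/\binom Mj$ if $|z|=j\in\mathcal J$, put $\psi(0)=1$, and let $\psi$ vanish elsewhere. The average of $p$ over $|z|=j$ is a polynomial in $j$ of degree at most $\deg p$ [17]. This proves (b).

For (c), use $\cos(\pi y/2)=\prod_{l\text{ odd}}(1-y^2/l^2)$. When $y^2\le M$, the factors with $l^2>M$ lie in $(0,1)$. Hence $|\beta_j|\le\frac52|\cos(\pi\sqrt j/2)|^{-1}$ for $j=3,5$. For odd $y$, differentiation gives $\prod_{l\text{ odd},\,l\ne y}|1-y^2/l^2|=\pi y/4$. Therefore

$$|\beta_{y^2}|\le\frac{60}{\pi y\,|y^2-3|\,|y^2-5|},$$

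and $\sum_j(1+j)|\beta_j|$ is bounded independently of $M$. ∎

**Proof of Theorem 3(a):** Put

$$k=\Big\lfloor\frac{\log n}{50\log A}\Big\rfloor,\qquad t=\big\lfloor\sqrt{nk/12}\big\rfloor,\qquad m=k\lceil n^{1/4}\rceil,\qquad b=2t+1.$$

The levels are nested, so it suffices to treat this $t$.

*The 2-factors.* A *ladder* has vertices $u_i,v_i$ for $0\le i\le b$, and bits $\omega_1,\dots,\omega_b$. It contains the edges $u_{i-1}u_i$ and $v_{i-1}v_i$ if $\omega_i=0$, and the edges $u_{i-1}v_i$ and $v_{i-1}u_i$ if $\omega_i=1$.

On a set $S$ of $\lfloor n/2\rfloor$ vertices, place $m$ disjoint ladders, each with its own bits. They use $o(n)$ vertices. Join the ladders in a ring by an edge from $v_0$ of each to $u_0$ of the next. In each ladder, join $u_b$ to $v_b$ by a path, called a *loop*. The loops share the remaining vertices of $S$ as evenly as possible, so each has between $n/(3m)$ and $n/m$ edges. For every value $\omega$ of all the bits, this graph is a single cycle on $S$.

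Place a primed copy, with the same bits, on $T=V\setminus S$. If $n$ is odd, the spare vertex subdivides a ring edge of the copy. Give each loop edge $vw$ in $S$ a bit $z_{vw}$. When this bit is 1, replace $vw$ and $v'w'$ by $vw'$ and $v'w$.

The result is a 2-factor $x(\omega,z)$ that is affine in $(\omega,z)$ and has weight $2|z|$ on $\delta(S)$. For $z=0$ it has two cycles, on $S$ and on $T$.

*An inequality for test vectors of low degree.* Let $q$ be a vector of polynomials of degree at most $t$, evaluated at $x(\omega,z)$. Fix $z$, and let $\mathbb E$ denote the average over $\omega$. Consider one of the $2m$ ladders. Let $\mathcal E_0$ be the energy of $q$ on its edges, and put $d_i=q_{u_i}-q_{v_i}$ and $\chi=(-1)^{\omega_1+\dots+\omega_b}$.

Summing differences along the two strands of the ladder gives $(d_0-\chi d_b)^2\le2b\mathcal E_0$. The product $d_0d_b$ has degree less than $b$ in $\omega$, so $\mathbb E[\chi d_0d_b]=0$. Hence $\mathbb Ed_0^2\le2b\,\mathbb E\mathcal E_0$. Every ladder vertex is joined to $u_0$ or $v_0$ by at most $b$ ladder edges. Thus any two vertices of the ladder satisfy $|q_v-q_w|\le|d_0|+2\sqrt{b\mathcal E_0}$, and

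$$\mathbb E(q_v-q_w)^2\le12b\,\mathbb E\mathcal E_0.\tag{5}$$

Now suppose that $z$ has odd weight on some loop. That loop then gives a path from a ladder in $S$ to a ladder in $T$. Contract each ladder to a point. The resulting graph does not depend on $\omega$, and any two of its vertices are joined by a simple path with at most $3n/m+2m+1$ edges.

Apply the triangle inequality in $L^2$ along such a path, using (5) once for each ladder on it, and then apply the Cauchy–Schwarz inequality. With $\mathcal E$ the total energy of $q$, we obtain for all $v,w\in V$

$$\mathbb E(q_v-q_w)^2\le D\,\mathbb E\mathcal E,\qquad D=24mb+3n/m+2m+1=O(n^{3/4}\log^{3/2}n).$$

Consequently $\mathbb E\|\Pi q\|^2\le\frac12nD\,\mathbb E\mathcal E$ and $\mathbb E\alpha(q)^2\le D\,\mathbb E\mathcal E$. Since $hnD\le1$,

$$\mathbb E\,q^TFq\ge\tfrac12\mathbb E\mathcal E\ge\frac{\mathbb E\alpha(q)^2}{2D}.\tag{6}$$

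*The distribution.* Divide the loops into $k$ blocks of $m/k$ loops. Each block has at least $n/(3k)$ bits. Let $\Psi(z)$ be the product, over the blocks, of the functions from Lemma 7. Then

$$\sum_z|\Psi(z)|(1+|z|)\le A^k.$$

A monomial of degree at most $t$ has degree at most $t/k\le\frac12\sqrt{n/(3k)}$ in some block, so it is orthogonal to $\Psi$. Write $\alpha_z$ for $\alpha(q)$ at $x(\omega,z)$. It follows that $\alpha_0=-\sum_{z\ne0}\Psi(z)\alpha_z$, and hence

$$\alpha_0^2\le A^k\sum_{z\ne0}|\Psi(z)|\,\alpha_z^2.\tag{7}$$

Choose $\omega$ uniformly. Independently choose $z$ with weight 1 at zero and weight $\rho|\Psi(z)|$ elsewhere, where $\rho=2DhnA^k$. Let $\ell$ be the expectation under the normalized distribution.

Every nonzero $z$ in the support has odd weight on some block, and therefore on some loop. By (3), (6) and (7), $\ell(q^TFq)$ times the total weight is at least

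$$-hn\,\mathbb E\alpha_0^2+\frac\rho{2D}\sum_{z\ne0}|\Psi(z)|\,\mathbb E\alpha_z^2\ge0.$$

The other conditions on $\ell$ hold for every distribution on 2-factors. Finally,

$$\ell(x(\delta(S)))\le2\rho A^k=O\big(n^{-1/4+1/25}\log^{3/2}n\big)\le n^{-1/5}.$$

Lemma 1 completes the proof. ∎

### 5.2 The upper bound

Only the scalar inequality (2) is needed here. The argument adapts the Chebyshev certificates of Kurpisz, Potechin and Wirth [13]. Its multiplier comes from the small-error search construction of Buhrman, Cleve, de Wolf and Zalka [2].

**Proof of Theorem 3(b):** Fix a feasible functional $\ell$ and a set $\emptyset\ne S\ne V$, and put $Z=x(\delta(S))$. Taking $q=p\mathbf 1_S$ gives

$$\ell(p^2)\le\tfrac{n^2}8\,\ell(Zp^2),\qquad\deg p\le t.\tag{8}$$

Suppose that a univariate polynomial $f$ of degree at most $t$ vanishes at $0,\dots,j-1$ and is nonnegative on $[j,n]$, where $j<n$. We claim that $\ell(f(Z))\ge0$. By the Markov–Lukács theorem (see [13, Theorem 5]), $f(Z)$ is a sum of terms

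$$\binom Zj(Z-j)^{a}(n-Z)^{a'}p(Z)^2,\qquad a,a'\in\{0,1\},$$

each of degree at most $t$. Modulo the 0-1 and degree equations, each of $\binom Zj$, $\binom Zj(Z-j)=(j+1)\binom Z{j+1}$ and $n-Z$ is a nonnegative combination of monomials. A monomial times a square is a square modulo $x_e^2=x_e$. This proves the claim.

Let $k=\lceil\log n\rceil$, $d_j=\lceil\sqrt{n/j}\rceil$ and $d=\lceil\sqrt{nk}\rceil$. With $T_d$ the Chebyshev polynomial, define

$$U=\prod_{j=1}^kT_{d_j}\Big(1-\big(1-\cos\tfrac\pi{2d_j}\big)\frac Zj\Big),\qquad Q=T_d\Big(\frac{n+k-2Z}{n-k}\Big)\Big/T_d\Big(\frac{n+k}{n-k}\Big).$$

Both have degree $O(\sqrt{n\log n})$ and equal 1 at $Z=0$. The polynomial $U$ vanishes at $1,\dots,k$. Also $|U|\le1$ on $[0,n]$, because its Chebyshev arguments stay in $[-1,1]$. The denominator of $Q$ is at least $\frac12\exp(2d\sqrt{k/n})$, so $|Q|\le2/n^2$ on $[k,n]$.

Put $p=UQ$. For large enough $c_2$, the claim applies with $j=k+1$ to $ZU^2(4n^{-4}-Q^2)$, and with $j=2$ to

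$$Z(Z-1),\qquad Z(Z-1-U^2),\qquad Z-1+p^2-Z(Z-1)/n.$$

Together with (8), these give

$$\ell(p^2)\le\frac{n^2}8\ell(Zp^2)\le\frac{\ell(ZU^2)}{2n^2}\le\frac{\ell(Z(Z-1))}n\le\ell(Z)-1+\ell(p^2).$$

Hence $\ell(Z)\ge1$ for every cut, and Lemma 1 applies. ∎

## 6 Comments on cutting plane algorithms

The algorithm tested in [11] adds, in each iteration, an inequality valid for $P_e$ of the current relaxation. Since $P$ is monotone, the relaxation after $r$ iterations contains $P^r(K)$. By Corollary 2(b), there is an instance with just two clusters on which the bound is still an $O(n^{-1/2})$ fraction of the optimum after $c_0n^2$ iterations. This holds for every choice of variable and normalization, and for any number of cuts per iteration. If the cuts come from $N_+$ instead, Corollary 1 shows that a bounded gap still needs $n/2-O(1)$ iterations. These bounds are asymptotic, and their constants are too large to give numerical information at the sizes tested in [11].

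Three points remain open. Corollary 1 does not determine the order of the gap when $n/2-r$ is unbounded but $o(n)$. Corollary 2(a) leaves a factor $\sqrt{\log n}$. Finally, Theorem 3(b) derives only $x(\delta(S))\ge1$, and we do not know whether a sublinear Lasserre level derives $x(\delta(S))\ge2$ for all $S$.
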